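\documentclass[12pt, leqno]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[colorlinks = true, linkcolor = blue, citecolor = blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eg}{\varepsilon}
\newcommand{\og}{\omega}
\newcommand{\convd}{\xrightarrow{d}}

\begin{document}

\title{A short proof of the asymptotic normality of the smoothed
periodogram estimator of the long-run variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Characiejus, Kokoszka and Meng showed that the average of the first $m$
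periodogram ordinates of a weakly dependent Bernoulli shift is an
asymptotically normal estimator of the spectral density at zero. Their proof
rests on a theorem of Liu and Wu on quadratic forms, which is obtained by
martingale approximation. We give a short, self-contained proof under the
same assumptions. The matrix of the estimator is nearly block diagonal, so
one moment inequality reduces the problem to Lyapunov's theorem for
independent random variables. The argument also covers the logarithmic
weights of local Whittle estimation.
\end{abstract}

\section{Introduction} \label{s:int}

Many nonlinear time series can be written as Bernoulli shifts,
\begin{equation}\label{e:shift}
X_t = g(\eg_t,\eg_{t-1},\ldots), \qquad t\in\mathbb Z,
\end{equation}
with iid innovations $\eg_t$ and a measurable function $g$. The dependence in
such a series is measured by resampling innovations. Resampling one of them
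leads to the physical dependence of Wu~\cite{wu}, and resampling the whole
remote past leads to the approximability of H\"ormann and
Kokoszka~\cite{hk}.

Inference on the mean of a stationary series requires an estimate of its
long-run variance, which is $2\pi$ times the spectral density at zero. For lag
window estimators, asymptotic normality was proved by Rosenblatt~\cite{ros}
under strong mixing, and by Shao and Wu~\cite{sw} and Liu and Wu~\cite{lw}
for series of the form~\eqref{e:shift}. Our subject is the smoothed
periodogram
\begin{equation}\label{e:Qn}
Q_n = \frac1m\sum_{j=1}^m I_n(\og_j),
\end{equation}
the average of the periodogram over the $m$ lowest positive Fourier
frequencies. Sums of this kind govern the local Whittle estimator, see
Robinson~\cite{rob} and, for nonlinear series, Shao and Wu~\cite{swLW}.
Giraitis and Koul~\cite{gk} give their limit theory for linear processes.

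Characiejus, Kokoszka and Meng~\cite{ckm} proved that $Q_n$ is asymptotically
normal for weakly dependent Bernoulli shifts with four moments. They apply
Theorem~6 of~\cite{lw}, a general central limit theorem for quadratic forms,
and use trigonometric identities to verify its four conditions, one of which
involves a fourfold sum of products of the coefficients. The proof of that
theorem has three stages. The series is approximated by one of finite range,
the quadratic form is approximated by a martingale, and the conditions of the
martingale central limit theorem are checked. Van Delft~\cite{vd} follows the
same route in Hilbert spaces, and the recent treatment of the averaged
periodogram by Deb, Kim and Basu~\cite{dkb} also draws on~\cite{lw}.

We prove the main theorem of~\cite{ckm} keeping only the first of these
stages. Write $2\pi\sqrt m\,Q_n$ as a quadratic form with matrix $A$, and cut
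the sample into $K$ consecutive blocks. Although $A$ is not banded, the
squares of the entries that link different blocks add up to only
$O(K/\sqrt m)$. With $K\approx m^{1/4}$ these entries can be deleted, and for
a series of finite range what remains is a sum of $K$ independent variables.
A single moment inequality then does three jobs: it lets us pass to a bounded
series of finite range, it justifies the deletion, and it gives Lyapunov's
condition. There is no martingale approximation, no analysis of conditional
variances, and no splitting of $A$ into diagonal and triangular parts. We
quote only textbook results, chiefly Burkholder's inequality and Lyapunov's
theorem.

The tools are known. The moment inequality, Lemma~\ref{l:mom}, appears with
essentially the same proof as Lemma~E.1 of Liu, Yang and Zhou~\cite{lyz}, and
earlier bounds of this type are in~\cite{lw} and in Xiao and Wu~\cite{xw}. We
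prove it in full. Conditioning on recent innovations and clipping are standard
ways to approximate a Bernoulli shift, see e.g.~\cite{lw, bkw}. Blocking goes
back to Bernstein~\cite{bern}, and averaging spectral estimates over segments
of the sample to Bartlett~\cite{bart}. The closest arguments we know of are
the blocking proofs for lag window estimators in~\cite{ros}, \cite{sw} and
Kreiss, Leucht and Paparoditis~\cite{klp}. These require more than four
moments, and the last two assume a lag window of compact support, which
excludes $Q_n$. Our contribution is the block estimate of
Lemma~\ref{l:block} and the observation that, together with these tools, it
gives the theorem with four moments and no further restriction on~$m$.

Section~\ref{s:pre} fixes the notation. The theorem is stated in
Section~\ref{s:est}, and an extension to weighted sums in
Section~\ref{s:lw}. Section~\ref{s:p} contains the proofs.

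\section{Preliminaries} \label{s:pre}

\subsection{Spectral density and periodogram}

Throughout, $\{\eg_t\}_{t\in\mathbb Z}$ is a fixed iid sequence with values in
a measurable space. By a \emph{shift} we mean a real series of the
form~\eqref{e:shift} with mean zero and finite variance. If the
autocovariances $\gamma_Y(h)=\E Y_0Y_h$ of a shift $Y$ are absolutely
summable, its long-run variance is $\tau_Y=\sum_{h\in\mathbb Z}\gamma_Y(h)$.
For the observed shift $X$ we write $\gamma=\gamma_X$ and
\[
f(\og)=\frac1{2\pi}\sum_{h\in\mathbb Z}\gamma(h)e^{-ih\og},\qquad
I_n(\og)=\frac1{2\pi n}\Bigl|\sum_{t=1}^nX_te^{-it\og}\Bigr|^2,\qquad
\og_j=\frac{2\pi j}n .
\]
Thus $\tau_X=2\pi f(0)$.

\subsection{Measures of dependence}

Let $\{\eg_t'\}$ be an independent copy of the innovations, and let
$\|\cdot\|_p$ be the $L^p$ norm. If $F$ is a function of the innovations,
$F^{\{k\}}$ denotes the same function evaluated with $\eg_k'$ in place of
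$\eg_k$. The physical dependence coefficients of a shift $Y$ and their sum are
\[
\delta_{t,p}(Y)=\|Y_t-Y_t^{\{0\}}\|_p,\qquad
\Theta_p(Y)=\sum_{t\in\mathbb Z}\delta_{t,p}(Y).
\]
The terms with $t<0$ vanish, and
$\|Y_t-Y_t^{\{k\}}\|_p=\delta_{t-k,p}(Y)$ by stationarity.

We recall from~\cite{wu} how these coefficients are used. Put
$\mathcal F_k=\sigma(\eg_k,\eg_{k-1},\ldots)$ and, for $F\in L^p$ with
$p\ge2$,
\[
P_kF=\E[F\mid\mathcal F_k]-\E[F\mid\mathcal F_{k-1}]
=\E[F-F^{\{k\}}\mid\mathcal F_k].
\]
Martingale convergence, the zero--one law and Jensen's inequality give
\begin{equation}\label{e:proj}
F-\E F=\sum_{k\in\mathbb Z}P_kF\ \text{ in } L^p,\qquad
\|P_kF\|_p\le\|F-F^{\{k\}}\|_p .
\end{equation}
The projections $P_k$ are mutually orthogonal, so
\begin{equation}\label{e:cov}
|\gamma_Y(h)|=\Bigl|\sum_k\E[P_kY_0\,P_kY_h]\Bigr|
\le\sum_t\delta_{t,4}(Y)\,\delta_{t+h,4}(Y).
\end{equation}
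The right-hand side sums over $h\in\mathbb Z$ to $\Theta_4(Y)^2$. Hence
$\tau_Y$ is defined whenever $\Theta_4(Y)<\infty$.

The approximability coefficients of $X$ are $\rho_h=\|X_t-X_t^{(h)}\|_4$,
$h\ge1$, where
\[
X_t^{(h)}=g(\eg_t,\ldots,\eg_{t-h+1},\eg'_{t-h},\eg'_{t-h-1},\ldots).
\]
They do not depend on $t$. Bounds like the following are standard,
cf.~\cite{hk, ckm}.

\begin{lemma}\label{l:comp}
For $h\ge1$, $\delta_{h,4}(X)\le\rho_h+\rho_{h+1}$ and
$|\gamma(h)|\le\|X_0\|_2\,\rho_h$.
\end{lemma}

\begin{proof}
Exchanging $\eg_0$ and $\eg_0'$ turns $X_h-X_h^{(h+1)}$ into
$X_h^{\{0\}}-X_h^{(h)}$, so the latter has $L^4$ norm $\rho_{h+1}$. The
triangle inequality gives the first bound. Since $X_h^{(h)}$ is independent of
$X_0$, we have $\gamma(h)=\E[X_0(X_h-X_h^{(h)})]$, which gives the second.
\end{proof}

\section{Estimation of the long-run variance} \label{s:est}

From now on $m=m_n$, limits are taken as $n\to\infty$ unless we say otherwise,
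and $\mathcal N(0,0)$ is the point mass at zero. The following assumption and
theorem are Assumption~1 and Theorem~1 of~\cite{ckm}.

\begin{assumption}\label{a:eta}
There is $\eta>3$ such that $\rho_h=O(h^{-\eta})$ as $h\to\infty$.
\end{assumption}

\begin{theorem}\label{t:main}
Let $X$ be a shift with $\E X_0^4<\infty$ that satisfies
Assumption~\ref{a:eta}. If $m\to\infty$ and $m=o(n^{4/5})$, then
$\sqrt m\,(Q_n-f(0))\convd\mathcal N(0,f(0)^2)$. In particular, if $f(0)>0$,
\[
\frac1{\sqrt m}\sum_{j=1}^m\Bigl(\frac{I_n(\og_j)}{f(0)}-1\Bigr)
\convd\mathcal N(0,1).
\]
\end{theorem}

The condition $f(0)>0$ is implicit in~\cite{ckm}. As there, we treat the
random error and the bias separately. The next two statements contain
Theorems~2 and~3 of~\cite{ckm}.

\begin{theorem}\label{t:clt}
Let $X$ be a shift with $\E X_0^4<\infty$ and $\Theta_4(X)<\infty$. If
$m\to\infty$ and $m=o(n)$, then
$\sqrt m\,(Q_n-\E Q_n)\convd\mathcal N(0,f(0)^2)$.
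\end{theorem}

\begin{theorem}\label{t:bias}
Let $m=o(n)$ and $\sum_{h\ge1}h^r|\gamma(h)|<\infty$ for some $r\ge0$. Then
\[
\max_{1\le j\le m}|\E I_n(\og_j)-f(0)|=
\begin{cases}
o(1), & r=0,\\
O\bigl(n^{-\min\{r,1\}}+(m/n)^{\min\{r,2\}}\bigr), & r>0.
\end{cases}
\]
\end{theorem}

Theorem~\ref{t:main} is an immediate consequence. By Lemma~\ref{l:comp}, its
assumptions give $\Theta_4(X)<\infty$ and $\sum_h h^2|\gamma(h)|<\infty$. So
Theorem~\ref{t:clt} applies, and Theorem~\ref{t:bias} with $r=2$ shows that
\[
\sqrt m\,(\E Q_n-f(0))=O(m^{1/2}/n+m^{5/2}/n^2)=o(1).
\]

\section{Application to local Whittle weights} \label{s:lw}

The change point test studied in~\cite{ckm} is based on the local Whittle
estimator, whose score involves the weights
$\nu_j=\log j-m^{-1}\sum_{l=1}^m\log l$. Our proof of Theorem~\ref{t:clt}
carries over to any weights of small total variation, and these are an
example. Nothing in this section is needed for Theorem~\ref{t:main}.

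\begin{theorem}\label{t:w}
{\rm (i)} Let $\kappa_1,\ldots,\kappa_m$ be real weights, depending on $n$,
with
\[
\sum_{j=1}^m\kappa_j^2=1,\qquad
v_n:=|\kappa_m|+\sum_{j=1}^{m-1}|\kappa_{j+1}-\kappa_j|\to0 .
\]
Under the assumptions of Theorem~\ref{t:clt},
\[
\sum_{j=1}^m\kappa_j\bigl(I_n(\og_j)-\E I_n(\og_j)\bigr)
\convd\mathcal N(0,f(0)^2).
\]
{\rm (ii)} Under the assumptions of Theorem~\ref{t:main},
\[
\frac1{\sqrt m}\sum_{j=1}^m\nu_j\bigl(I_n(\og_j)-f(0)\bigr)
\convd\mathcal N(0,f(0)^2).
\]
\end{theorem}

\begin{remark}
Part~(ii) is proved in~\cite{ckm} under the slightly stronger condition
$m^5(\log m)^2=o(n^4)$. On the other hand, the auxiliary theorem on weighted
sums in~\cite{ckm} allows rapidly oscillating weights, which part~(i) does
not. We do not reprove that result or Theorem~6 of~\cite{lw}.
\end{remark}

\section{Proofs of the results of Sections \ref{s:est} and \ref{s:lw}}
\label{s:p}

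We write $\E_0F=F-\E F$ and $\bm Y=(Y_1,\ldots,Y_n)^\top$. The Euclidean norm
of a vector is $|\cdot|$, the Frobenius norm of a matrix is
$|B|_{\rm F}=(\sum_{s,t}|b_{st}|^2)^{1/2}$, and $C_p$ denotes constants that
depend only on $p$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{l:mom}
Let $p\ge2$, and let $Y$ and $Z$ be shifts in $L^{2p}$ with finite
$\Theta_{2p}$. For every real symmetric $n\times n$ matrix $B$,
\[
\|\E_0(\bm Y^\top B\bm Z)\|_p
\le C_p\,\Theta_{2p}(Y)\,\Theta_{2p}(Z)\,|B|_{\rm F}.
\]
\end{lemma}

\begin{proof}
For martingale differences $D_k$, Burkholder's inequality
\cite[Theorem~2.10]{hh} and the triangle inequality in $L^{p/2}$ give
$\|\sum_kD_k\|_p^2\le C_p\|\sum_kD_k^2\|_{p/2}\le C_p\sum_k\|D_k\|_p^2$.
Combine this with~\eqref{e:proj} and Young's inequality
$\|d*c\|_{\ell^2}\le\|d\|_{\ell^1}\|c\|_{\ell^2}$. For $F\in L^p$ and
nonnegative sequences $d$ and $c$, we obtain
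\begin{equation}\label{e:young}
\|F-F^{\{k\}}\|_p\le\sum_td_{t-k}c_t\ \text{ for all }k
\quad\Longrightarrow\quad
\|\E_0F\|_p\le C_p\|d\|_{\ell^1}\|c\|_{\ell^2}.
\end{equation}

We use this twice. Let $r_t$ be the Euclidean norm of row $t$ of $B$. First,
\eqref{e:young} with exponent $2p$ and $F=\sum_sb_{ts}Z_s$ gives
$\|(B\bm Z)_t\|_{2p}\le C_p\Theta_{2p}(Z)r_t$. The corresponding bound holds
for $\bm Y$, and so for $\bm Y^{\{k\}}$, which has the same law. Second, for
$F=\bm Y^\top B\bm Z$,
\[
F-F^{\{k\}}=(\bm Y-\bm Y^{\{k\}})^\top B\bm Z
+(\bm Z-\bm Z^{\{k\}})^\top B\bm Y^{\{k\}} .
\]
By H\"older's inequality,
\[
\|F-F^{\{k\}}\|_p\le C_p\sum_{t=1}^n
\bigl[\delta_{t-k,2p}(Y)\,\Theta_{2p}(Z)
+\delta_{t-k,2p}(Z)\,\Theta_{2p}(Y)\bigr]r_t .
\]
Since $\sum_tr_t^2=|B|_{\rm F}^2$, the claim follows from~\eqref{e:young}.
\end{proof}

We say that a shift $Y$ has \emph{range} $q$ if $Y_t$ is a function of
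$\eg_{t-q},\ldots,\eg_t$.

\begin{lemma}\label{l:app}
If $\E X_0^4<\infty$ and $\Theta_4(X)<\infty$, there are bounded shifts $Y^q$
of range $q$ such that $\Theta_4(Y^q)\le\Theta_4(X)$ and, as $q\to\infty$,
\[
\Theta_4(X-Y^q)\to0,\qquad \tau_{Y^q}\to\tau_X .
\]
\end{lemma}

\begin{proof}
Let $\varphi_q(x)=\max\{-q,\min\{x,q\}\}$ and
\[
Y^q_t=\E[\varphi_q(X_t)\mid\eg_{t-q},\ldots,\eg_t]-\E\varphi_q(X_0).
\]
By martingale convergence and dominated convergence,
\[
\|X_0-Y^q_0\|_4\le\|X_0-\E[X_0\mid\eg_{-q},\ldots,\eg_0]\|_4
+2\|X_0-\varphi_q(X_0)\|_4\to0 .
\]
The difference $Y^q_t-(Y^q_t)^{\{0\}}$ vanishes unless $0\le t\le q$, and then
it is the conditional expectation of
$\varphi_q(X_t)-\varphi_q(X_t^{\{0\}})$ given
$\eg_{t-q},\ldots,\eg_t,\eg_0'$. As $\varphi_q$ is $1$-Lipschitz,
$\delta_{t,4}(Y^q)\le\delta_{t,4}(X)$. Therefore
$\Theta_4(Y^q)\le\Theta_4(X)$ and
\[
\Theta_4(X-Y^q)\le2\sum_t\min\{\delta_{t,4}(X),\|X_0-Y^q_0\|_4\}\to0 .
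\]
Finally, $\gamma_{Y^q}(h)\to\gamma(h)$ for each $h$, and by~\eqref{e:cov}
these autocovariances have the summable majorant
$\sum_t\delta_{t,4}(X)\delta_{t+h,4}(X)$. Hence $\tau_{Y^q}\to\tau_X$.
\end{proof}

We now introduce the matrix of the estimator. Assume that $2m<n$, which holds
for large $n$. The vectors $u_j=n^{-1/2}(e^{it\og_j})_{t=1}^n$, $|j|\le m$,
are then orthonormal. Put
\begin{equation}\label{e:A}
A=\frac1{2\sqrt m}\sum_{1\le|j|\le m}u_ju_j^*=\bigl(a(s-t)\bigr)_{s,t=1}^n,
\qquad a(h)=\frac1{n\sqrt m}\sum_{j=1}^m\cos(h\og_j).
\end{equation}
This is a real symmetric circulant matrix, and
\begin{equation}\label{e:Afacts}
\bm X^\top A\bm X=2\pi\sqrt m\,Q_n,\qquad
|A|_{\rm F}^2=\frac12,\qquad |a(h)|\le\frac{\sqrt m}n .
\end{equation}

\begin{lemma}\label{l:block}
Let $J_1,\ldots,J_K$ be disjoint intervals in $\{1,\ldots,n\}$ that together
omit at most $Kq$ points. Let $A_l$ agree with $A$ on $J_l\times J_l$ and
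vanish elsewhere. Then
\[
|A_l|_{\rm F}^2\le\frac{\#J_l}{2n},\qquad
\Bigl|A-\sum_{l=1}^KA_l\Bigr|_{\rm F}^2
\le K\Bigl(\frac qn+\frac1{\sqrt m}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $h$ range over $-n/2<h\le n/2$. Since $A$ is circulant, each row has
squared norm $\sum_ha(h)^2=1/(2n)$. This gives the first bound and, by the
Cauchy--Schwarz inequality, $\sum_h|a(h)|\le1$. For $h\ne0$ and any $N\ge1$,
summing a geometric series gives
\begin{equation}\label{e:geo}
\Bigl|\sum_{j=1}^Ne^{ih\og_j}\Bigr|\le\frac1{|\sin(\pi h/n)|}\le\frac n{|h|},
\end{equation}
so $|h\,a(h)|\le m^{-1/2}$.

Consider the $n$ positions $(s,t)$ with $s-t\equiv h\pmod n$. At least
$\#J_l-|h|$ of them lie in $J_l\times J_l$, so at most $K(q+|h|)$ lie in none
of these squares. Consequently
\[
\Bigl|A-\sum_lA_l\Bigr|_{\rm F}^2\le K\sum_h(q+|h|)\,a(h)^2
\le K\Bigl(\frac q{2n}+\frac1{\sqrt m}\sum_h|a(h)|\Bigr),
\]
which gives the second bound.
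\end{proof}

\subsection{Central limit theorem for bounded shifts of finite range}

We use Lyapunov's theorem \cite[Theorem~27.3]{bil} in the following form.
Suppose that for each $n$ the variables $\xi_1,\ldots,\xi_K$ are independent
and centered. If $\Var(\sum_l\xi_l)\to\sigma^2$ and $\sum_l\E\xi_l^4\to0$,
then $\sum_l\xi_l\convd\mathcal N(0,\sigma^2)$. For $\sigma=0$ this is just
Chebyshev's inequality.

\begin{proposition}\label{p:clt}
Let $Y$ be a bounded shift of range $q$. If $m\to\infty$ and $m=o(n)$, then
$\E_0(\bm Y^\top A\bm Y)\convd\mathcal N(0,\tau_Y^2)$.
\end{proposition}

\begin{proof}
Implied constants may depend on $Y$ and $q$, which are fixed. Note that
$\Theta_p(Y)<\infty$ for all $p$.

\smallskip
\emph{The variance.} Let $\Gamma$ be the covariance matrix of $\bm Y$. By the
definition of the fourth cumulant,
\[
\Cov(Y_sY_t,Y_{s'}Y_{t'})=\Gamma_{ss'}\Gamma_{tt'}+\Gamma_{st'}\Gamma_{ts'}
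+\cum(Y_s,Y_t,Y_{s'},Y_{t'}).
\]
The cumulant is bounded, and it vanishes when its arguments split into two
independent groups. So it is nonzero only for the $O(n)$ quadruples of indices
with diameter at most $3q$. Since $a(h)^2\le m/n^2$,
\[
\Var(\bm Y^\top A\bm Y)=2\tr(\Gamma A\Gamma A)+O(m/n).
\]
For $q<t\le n-q$, coordinate $t$ of $\Gamma u_j-\tau_Yu_j$ equals
\[
n^{-1/2}e^{it\og_j}\sum_{|h|\le q}\gamma_Y(h)(e^{-ih\og_j}-1)
=O(n^{-1/2}|\og_j|),
\]
and the other $2q$ coordinates are $O(n^{-1/2})$, uniformly in $j$. Hence
\begin{equation}\label{e:eig}
|\Gamma A-\tau_YA|_{\rm F}^2
=\frac1{4m}\sum_{1\le|j|\le m}|\Gamma u_j-\tau_Yu_j|^2
=O\Bigl(\frac{m^2}{n^2}+\frac1n\Bigr).
\end{equation}
Since $|\tr(BB')|\le|B|_{\rm F}|B'|_{\rm F}$ and $\tr(A^2)=1/2$, it follows
that $\Var(\bm Y^\top A\bm Y)\to\tau_Y^2$.

\smallskip
\emph{Independent blocks.} Let $K=\lceil m^{1/4}\rceil$. Split
$\{1,\ldots,n\}$ into $K$ intervals whose lengths differ by at most one, and
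remove the first $q$ points of each to obtain $J_1,\ldots,J_K$. With $A_l$ as
in Lemma~\ref{l:block}, put $\xi_l=\E_0(\bm Y^\top A_l\bm Y)$. The variable
$\xi_l$ depends only on the innovations indexed by the $l$th of the original
intervals, so $\xi_1,\ldots,\xi_K$ are independent. By Lemma~\ref{l:mom} with
$p=2$ and Lemma~\ref{l:block},
\begin{equation}\label{e:del}
\Bigl\|\E_0(\bm Y^\top A\bm Y)-\sum_l\xi_l\Bigr\|_2^2
=O\Bigl(\frac Kn+\frac K{\sqrt m}\Bigr)\to0 .
\end{equation}
In particular, $\Var(\sum_l\xi_l)\to\tau_Y^2$. As $\#J_l\le2n/K$, we have
$|A_l|_{\rm F}^2\le1/K$, and Lemma~\ref{l:mom} with $p=4$ gives
\[
\sum_l\E\xi_l^4=O\Bigl(\sum_l|A_l|_{\rm F}^4\Bigr)=O(1/K)\to0 .
\]
The claim now follows from Lyapunov's theorem and~\eqref{e:del}.
\end{proof}

\subsection{Proofs of the theorems of Section \ref{s:est}}

\begin{proof}[\sc Proof of Theorem~\ref{t:clt}]
Write $T_n(Y)=\E_0(\bm Y^\top A\bm Y)$ and take $Y=Y^q$ from
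Lemma~\ref{l:app}. Since $A$ is symmetric,
$T_n(X)-T_n(Y)=\E_0\bigl((\bm X-\bm Y)^\top A(\bm X+\bm Y)\bigr)$. By
Lemma~\ref{l:mom}, there is an absolute constant $C$ such that, whenever
$2m<n$,
\[
\|T_n(X)-T_n(Y^q)\|_2\le C\,\Theta_4(X)\,\Theta_4(X-Y^q)=:\beta_q .
\]
For real $x$, Proposition~\ref{p:clt} therefore gives
\[
\limsup_{n\to\infty}\bigl|\E e^{ixT_n(X)}-e^{-x^2\tau_X^2/2}\bigr|
\le|x|\beta_q+\bigl|e^{-x^2\tau_{Y^q}^2/2}-e^{-x^2\tau_X^2/2}\bigr| .
\]
By Lemma~\ref{l:app}, the right-hand side tends to zero as $q\to\infty$. Thus
$T_n(X)\convd\mathcal N(0,\tau_X^2)$. This is the assertion, because
$T_n(X)=2\pi\sqrt m\,(Q_n-\E Q_n)$ and $\tau_X=2\pi f(0)$.
\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{t:bias}]
With $w_h=\max\{0,1-|h|/n\}$,
\[
f(0)-\E I_n(\og_j)
=\frac1{2\pi}\sum_{h\in\mathbb Z}\gamma(h)\bigl(1-w_h\cos(h\og_j)\bigr).
\]
For $1\le j\le m$, the last factor is nonnegative and at most
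\[
(1-w_h)+(1-\cos(h\og_j))\le\min\{1,|h|/n\}+2\pi^2\min\{1,|h|m/n\}^2 .
\]
For $r=0$, apply dominated convergence. For $r>0$, use
$\min\{1,x\}^b\le x^{\min\{r,b\}}$, $x\ge0$, with $b=1$ and $b=2$.
\end{proof}

As shown in Section~\ref{s:est}, this also proves Theorem~\ref{t:main}.

\subsection{Proof of the theorem of Section \ref{s:lw}}

\begin{proof}[\sc Proof of Theorem~\ref{t:w}]
(i) Replace~\eqref{e:A} by
\[
A=\frac12\sum_{1\le|j|\le m}\kappa_{|j|}u_ju_j^*,\qquad
a(h)=\frac1n\sum_{j=1}^m\kappa_j\cos(h\og_j),
\]
so that $\bm X^\top A\bm X=2\pi\sum_j\kappa_jI_n(\og_j)$. The last two
relations in~\eqref{e:Afacts} still hold, because $\sum_j\kappa_j^2=1$. So
does the bound~\eqref{e:eig}, where the factor $1/m$ becomes
$\kappa_{|j|}^2$ inside the sum. Summation by parts and~\eqref{e:geo} give
$|h\,a(h)|\le v_n$ for $|h|\le n/2$, so Lemma~\ref{l:block} holds with $v_n$
in place of $m^{-1/2}$. Take $K=\lceil v_n^{-1/2}\rceil$. Then $K\to\infty$
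and $Kv_n\to0$. Also $K/n\to0$, since $v_n\ge\max_j|\kappa_j|\ge m^{-1/2}$.
The proofs of Proposition~\ref{p:clt} and Theorem~\ref{t:clt} use nothing else
about $A$ and $K$, so they apply as written.

(ii) Let $\nu=(\nu_1,\ldots,\nu_m)^\top$. The number $|\nu|^2/m$ is the
empirical variance of $\log(j/m)$, $1\le j\le m$, and it tends to
$\int_0^1\log^2x\,dx-(\int_0^1\log x\,dx)^2=1$. The weights
$\kappa_j=\nu_j/|\nu|$ have $v_n\le2\log m/|\nu|\to0$, so part~(i) applies to
them. By the Cauchy--Schwarz inequality and Theorem~\ref{t:bias} with $r=2$,
\[
\frac1{\sqrt m}\sum_{j=1}^m|\nu_j|\,|\E I_n(\og_j)-f(0)|
=O\bigl(|\nu|\,(n^{-1}+m^2/n^2)\bigr)=o(1),
\]
so $\E I_n(\og_j)$ may be replaced by $f(0)$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{bart} M.~S. Bartlett. Periodogram analysis and continuous spectra.
\emph{Biometrika}, 37:1--16, 1950.

\bibitem{bern} S.~Bernstein. Sur l'extension du th\'eor\`eme limite du calcul
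des probabilit\'es aux sommes de quantit\'es d\'ependantes.
\emph{Mathematische Annalen}, 97:1--59, 1927.

\bibitem{bil} P.~Billingsley. \emph{Probability and Measure}. Wiley, third
edition, 1995.

\bibitem{bkw} S.~Bonnerjee, S.~Karmakar and W.~B. Wu. Gaussian approximation
for non-stationary time series with optimal rate and explicit construction.
arXiv:2408.02913, 2024.

\bibitem{ckm} V.~Characiejus, P.~Kokoszka and X.~Meng. Estimation of the
long-run variance of nonlinear time series with an application to change point
analysis. arXiv:2404.02643, 2024. We refer to the revised version.

\bibitem{dkb} N.~Deb, Y.~Kim and S.~Basu. Inference for high-dimensional
sparse spectral precision matrices. arXiv:2606.07986, 2026.

\bibitem{gk} L.~Giraitis and H.~L. Koul. On asymptotic distributions of
weighted sums of periodograms. \emph{Bernoulli}, 19:2389--2413, 2013.

\bibitem{hh} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its
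Application}. Academic Press, 1980.

\bibitem{hk} S.~H\"ormann and P.~Kokoszka. Weakly dependent functional data.
\emph{The Annals of Statistics}, 38:1845--1884, 2010.

\bibitem{klp} J.-P. Kreiss, A.~Leucht and E.~Paparoditis. Gaussian
approximation for lag-window estimators and the construction of confidence
bands for the spectral density. arXiv:2407.12316, 2024.

\bibitem{lyz} M.~Liu, J.~Yang and Z.~Zhou. Wasserstein and convex Gaussian
approximations for non-stationary time series of diverging dimensionality.
arXiv:2506.08723, 2025.

\bibitem{lw} W.~Liu and W.~B. Wu. Asymptotics of spectral density estimates.
\emph{Econometric Theory}, 26:1218--1245, 2010.

\bibitem{rob} P.~M. Robinson. Gaussian semiparametric estimation of long range
dependence. \emph{The Annals of Statistics}, 23:1630--1661, 1995.

\bibitem{ros} M.~Rosenblatt. Asymptotic normality, strong mixing and spectral
density estimates. \emph{The Annals of Probability}, 12:1167--1180, 1984.

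\bibitem{sw} X.~Shao and W.~B. Wu. Asymptotic spectral theory for nonlinear
time series. \emph{The Annals of Statistics}, 35:1773--1801, 2007.

\bibitem{swLW} X.~Shao and W.~B. Wu. Local Whittle estimation of fractional
integration for nonlinear processes. \emph{Econometric Theory}, 23:899--929,
2007.

\bibitem{vd} A.~van Delft. A note on quadratic forms of stationary functional
time series under mild conditions. \emph{Stochastic Processes and their
Applications}, 130:4206--4251, 2020.

\bibitem{wu} W.~B. Wu. Nonlinear system theory: another look at dependence.
\emph{Proceedings of the National Academy of Sciences}, 102:14150--14154,
2005.

\bibitem{xw} H.~Xiao and W.~B. Wu. Covariance matrix estimation for stationary
time series. \emph{The Annals of Statistics}, 40:466--493, 2012.

\end{thebibliography}

\end{document}
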